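# HOW MANY QUANTIFIERS DOES A QUERY LANGUAGE NEED?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the recursion theoretic model of learning via queries, due to Gasarch/Smith [7], a machine must find a program for a recursive function by asking first order questions about it. What can be learned depends on the language of the questions. Existential questions with plus and times suffice for all recursive functions [7], whereas arbitrary questions with plus and less do not [6].

Kinber/Zeugmann [9] counted the individual quantifiers in a question. They found that in the language $[+,<]$, with a bounded number of mind changes, $s+1$ quantifiers of one type are stronger than $s$. They left open whether this remains true for $[+,\times]$. The case is in doubt because every r.e. set has a Diophantine definition with nine unknowns [8], so that nine quantifiers already learn all recursive functions when mind changes are unrestricted.

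We study a more general question, which to our knowledge has not been asked: *which property of a query language determines the point at which further quantifiers become useless?*

For questions with one block of quantifiers, we answer it for every recursive language containing plus. Two numbers are responsible. The *dimension* of the language is the least $s$ such that finitely many terms in $s$ variables can address any $s+1$ numbers simultaneously. Its *high level* is the least $s$ such that its existential theory in $s$ variables has high Turing degree. With bounded mind changes, the hierarchy is strict up to the dimension and stops there. In particular, its height does not depend on the relation symbols. With unrestricted mind changes, it stops at the smaller of the two numbers.

We also determine when quantifiers can be traded for mind changes or for team members. As consequences, we solve the $[+,\times]$ problem affirmatively, find languages whose hierarchy has any prescribed finite height, and characterize the number of quantifiers needed to learn all recursive functions.

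The closest earlier work, besides [7, 9], is the comparison of query learners with passive teams and with anomalies in [5]. We claim no novelty for those cases of our classification in which one side is passive. Adleman/Blum [1] proved that exactly the high oracles allow passive inference of all recursive functions. Stephan [13] showed that questions with successor, less or plus do not enlarge this set of oracles. In our setting the language is arbitrary, and its symbols may be combined freely with the function being learned.

## 2. Basic Definitions and Notations

We follow the notation of [9]. The recursive functions are denoted by $\mathbb R$, and the zero-one valued ones by $\mathbb R_{\{0,1\}}$. We fix an acceptable numbering $\varphi$ and a recursive pairing bijection $\langle\cdot,\cdot\rangle$. A *predicate* is any zero-one valued function on $\mathbb N$. A predicate or bit string *contains* a set $B$ if it has value 1 throughout $B$. We write $\subset$ for proper inclusion and put $\max\emptyset=0$.

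A *recursive language* $L$ consists of the logical symbols, equality, numerals, a symbol $\mathfrak F$ for the unknown function, and finitely many symbols for recursive functions and relations. Occurrences of $\mathfrak F$ may be nested. All results also hold if nesting is forbidden, since none of our learners or simulations introduces it. Terms and formulas without $\mathfrak F$ are called *pure*. For a set $T$ of pure terms, $T(\bar a)$ is the set of their values at $\bar a$.

A *query inference machine* (QIM) is a total algorithm which maps the string of answers received so far to a new question and, possibly, a program. It *EX-identifies* $f$ if, on truthful answers about $f$, its programs converge to a program for $f$. For $EX^*$, the final program may be wrong or undefined at finitely many arguments.

By $Q_1^sEX_c[L]$ we denote the collection of classes identifiable with at most $c$ mind changes by prenex questions in $L$ having at most $s$ quantifiers, all of one type. An index $s$ or $c$ equal to $\infty$ imposes no bound and may be omitted. The case $s=0$ is passive inference. The prefix $Q_2$ allows two blocks of quantifiers. The suffix $_{team}(n)$ means that there are $n$ machines, at least one of which succeeds on each function of the class.

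By negating questions and replacing inadmissible ones, we may assume that a $Q_1^s$ machine asks, on every input string, an existential question with at most $s$ variables.

Let $\mathrm{Th}_s(L)$ be the set of true pure existential sentences with at most $s$ variables. This set is r.e. A set $A$ is *high* if $\emptyset''\le_T A'$. We use two known facts.

* If $A$ is high, then a passive machine with oracle $A$ EX-identifies all of $\mathbb R$ (Adleman/Blum [1]).
* If $A$ is not high, then no $A$-recursive function eventually dominates every recursive function (Martin [11]).

**Definition 1** A finite set $T$ of pure terms *covers* a set $X$ if $X\subseteq T(\bar a)$ for some $\bar a$. The *dimension* $\dim L$ is the least $s\in\mathbb N$ such that some finite set of pure terms in $z_1,\dots,z_s$ covers every set of $s+1$ numbers. The *high level* $\operatorname{hi}L$ is the least $s\in\mathbb N$ such that $\mathrm{Th}_s(L)$ is high. Each is $\infty$ if there is no such $s$.

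Both numbers are at least 1.

## 3. Results

Our main result is the following classification.

**Theorem 1** *Let $L$ be a recursive language containing $+$. Let $r,c\in\mathbb N\cup\{\infty\}$, let $s,d\in\mathbb N$, and let $n\ge1$. Then*

(1) $Q_1^rEX_c[L]\subseteq Q_1^sEX_d[L]$ *iff $c\le d$ and $s\ge\min\{r,\dim L\}$;*

(2) $Q_1^rEX_c[L]\subseteq Q_1^sEX[L]_{team}(n)$ *iff $c<n$ or $s\ge\min\{r,\dim L,\operatorname{hi}L\}$.*

*Every non-inclusion is witnessed by a class of predicates, and persists if $EX$ is replaced by $EX^*$ on the right.*

We begin by showing that quantifiers beyond the dimension are superfluous.

**Lemma 2** *If $\delta=\dim L$ is finite, then every existential question can be effectively transformed into an equivalent one with $\delta$ variables.*

**Proof.** Let $T$ witness the dimension. We construct finite sets $T_r$ of pure terms in $\delta$ variables that cover all sets of at most $r$ numbers. Put $T_1=T$ and
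$$T_{r+1}=T\cup\{t(t_1,\dots,t_\delta)\mid t\in T_r,\ t_1,\dots,t_\delta\in T\}.$$
If $X\subseteq T_r(\bar a)$ and $\{a_1,\dots,a_\delta,x\}\subseteq T(\bar a')$, then $X\cup\{x\}\subseteq T_{r+1}(\bar a')$. So the sets $T_r$ are as required. Hence $\exists x_1\dots\exists x_r\,\theta(x_1,\dots,x_r)$ is equivalent to
$$\exists z_1\dots\exists z_\delta\bigvee_{t_1,\dots,t_r\in T_r}\theta(t_1,\dots,t_r).$$
q.e.d.

For the separations we need finite patterns which can be placed so that given questions never inspect a whole pattern at once.

**Definition 2** Let $s\in\mathbb N\cup\{\infty\}$. A *marking system for $(L,s)$* is a decidable family of finite nonempty sets, called *marks*, each with a computable *colour* $\gamma\ge1$, which satisfies the following.

(M1) There is a recursive function $w$ with $w(l,k)\ge l$ such that every mark of colour $\le k$ having at most one element $\ge l$ is a subset of $[0,w(l,k))$.

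(M2) Let $T$ be a finite set of pure terms in at most $s$ variables, let $l\in\mathbb N$, and let $1\le\gamma\le k$. Then there is a mark $B$ of colour $\gamma$, with $\min B\ge l$ and not covered by $T$, such that $B$ is the only mark of colour $\le k$ which is a subset of $[0,l)\cup B$ but not of $[0,l)$.

(M3) From such $T,l,\gamma$ one can compute a pure quantifier-free formula saying that $T(\bar z)$ includes a mark of colour $\gamma$ with an element $\ge l$.

**Lemma 3** *Let $L$ be a recursive language.*

(1) *The* progression marks *$\{x+\gamma u\mid 0\le u\le x\}$, where $x\ge1$ and $\gamma\ge1$ is the colour, form a marking system for every $(L,s)$.*

(2) *Let $L$ contain $+$, and let $s<\dim L$. The* sum marks *$X\cup\{\gamma+\sum X\}$, where $X$ has $s+1$ elements and $\gamma\ge1$ is the colour, form a marking system for $(L,s)$.*

**Proof.** In both cases the marks are decidable, and a mark determines its colour effectively.

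(1) For (M1) take $w(l,k)=(k+1)l$. For (M2) let $B$ be the mark of colour $\gamma$ starting at some $x>(k+1)l+\operatorname{card}T$. It has too many elements to be covered by $T$. A mark of colour $\le k$ starting below $l$ ends below $x$. A mark included in $B$ starts at or after $x$, hence has at least $x+1$ elements and equals $B$. For (M3), only finitely many marks of colour $\gamma$ have at most $\operatorname{card}T$ elements. They can be listed and described by numerals.

(2) For (M1) take $w=w(l,k)=(s+1)l+k$. For (M3) use a disjunction over all $(s+2)$-tuples from $T$, expressing $t\ge l$ by $\bigwedge_{u<l}t\ne u$.

For (M2), enlarge $T$ to $T'$ by adding the terms
$$\beta+\sum_{i\in I}z_i\qquad(\beta\le w,\ I\subseteq\{1,\dots,s\}).$$
Since $s<\dim L$, some set $X$ of $s+1$ numbers is not covered by $T'$. Substituting any $s$ elements of $X$ for the variables shows:

$(*)$ No $x\in X$ is the sum of a number $\beta\le w$ and of some (possibly none) of the other elements of $X$.

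In particular $\min X>w\ge l$. The mark $B=X\cup\{\gamma+\sum X\}$ is not covered by $T$.

Let $C=Y\cup\{\gamma'+\sum Y\}$ be a mark of colour $\gamma'\le k$ included in $[0,l)\cup B$ but not in $[0,l)$. Then $\max C\in B$ and $Y\subseteq[0,l)\cup X$. By $(*)$ we have $\max C\notin X$, so $\gamma'+\sum Y=\gamma+\sum X$. If some $x\in X$ were missing from $Y$, cancelling common elements would give $x\le w$. Thus $Y=X$ and $C=B$. q.e.d.

Until the end of the proof of Theorem 8, fix a recursive language $L$, a bound $s\in\mathbb N\cup\{\infty\}$, and a marking system for $(L,s)$. All questions are existential and have at most $s$ variables.

On predicates, every question is effectively equivalent to a finite disjunction of *clauses*
$$\exists\bar z\,\Big[\alpha(\bar z)\wedge\bigwedge_{t\in T^+}\mathfrak F(t)=1\wedge\bigwedge_{t\in T^-}\mathfrak F(t)=0\Big]$$
in the same variables. Here $\alpha$ is pure and quantifier-free, and $T^+,T^-$ are finite sets of pure terms. To obtain this form, repeatedly select an innermost term $\mathfrak F(t)$ and distinguish its two possible values.

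As in [7], we settle existential questions by finite extensions. Our extensions also carry promises about marks.

**Definition 3** A *condition* is a pair $p=(\sigma,Z)$, where $\sigma$ is a bit string and $Z$ is a finite set of colours. Let $[p]$ be the set of predicates $f$ extending $\sigma$ such that every mark with colour in $Z$ contained in $f$ is already contained in $\sigma$.

A condition $(\tau,Z')$ *extends* $p$ if $\tau$ extends $\sigma$, $Z'\supseteq Z$, and $\tau0^\infty\in[p]$. A *gap* of $p$ is a colour in $Z$ of which $\sigma$ contains no mark.

The condition $p$ *verifies* a question if, for one of its clauses and some *witness* $\bar a$, we have $\alpha(\bar a)$, $T^+(\bar a)\subseteq\sigma^{-1}(1)$ and $T^-(\bar a)\subseteq\sigma^{-1}(0)$. It *refutes* a question if no member of $[p]$ satisfies it.

Extension is decidable, reflexive and transitive. If $q$ extends $p$, then $[q]\subseteq[p]$, and $q$ verifies and refutes whatever $p$ does. If the strings in a chain of extensions have unbounded length, their union belongs to $[p]$ for every $p$ in the chain.

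By (M1), the pair $(\sigma0^{u-|\sigma|}\varepsilon,Z)$ extends $p$ whenever $u\ge w(|\sigma|,\max Z)$ and $\varepsilon\in\{0,1\}$. We call this *appending a free bit at $u$*.

**Lemma 4** *Verification is r.e., and refutation is recursive in $\mathrm{Th}_s(L)$. If $p=(\sigma,Z)$ does not refute a question, then some extension $(\tau,Z)$ of $p$ verifies it.*

**Proof.** Verification is r.e. by definition. For the last assertion, let $\tau$ be a long initial segment of a member of $[p]$ satisfying the question.

For refutation, consider one clause and put $Y(\bar a)=\sigma^{-1}(1)\cup T^+(\bar a)$. Some member of $[p]$ satisfies the clause at $\bar a$ iff

* $\alpha(\bar a)$ holds;
* $Y(\bar a)$ is disjoint from $\sigma^{-1}(0)\cup T^-(\bar a)$;
* $Y(\bar a)$ includes no mark with colour in $Z$ having an element $\ge|\sigma|$.

These requirements are clearly necessary. If they hold, the characteristic function of $Y(\bar a)$ is such a member. By (M3), they are effectively expressible by a pure quantifier-free formula in $\bar a$. So one query to $\mathrm{Th}_s(L)$ per clause suffices. q.e.d.

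The next lemma is the central step. It says that a promise can be broken without changing finitely many given answers.

**Lemma 5** *Let $p=(\sigma,Z)$ be a condition, and let $\Psi$ be a finite set of questions.*

(1) *For every colour $\gamma$ there is a string $\tau$ extending $\sigma$ with the following properties. Exactly one mark with colour in $Z\cup\{\gamma\}$ is contained in $\tau$ but not in $\sigma$. This mark has colour $\gamma$ and maximum $|\tau|-1$. The condition $(\tau,Z)$ verifies, respectively refutes, every question of $\Psi$ that $p$ does.*

(2) *If $q$ extends $p$, then some extension of $p$ with the same gaps as $p$ verifies, respectively refutes, every question of $\Psi$ that $q$ does.*

**Proof.** (1) Write the questions of $\Psi$ in a common tuple of at most $s$ variables. Let $T$ be the union of all sets $T^+,T^-$ in their clauses. Apply (M2) with $l=|\sigma|$ and $k=\max(Z\cup\{\gamma\})$ to obtain $B$. Let $\tau$ be the string of length $1+\max B$ whose ones are at $\sigma^{-1}(1)\cup B$. Only the assertion about refutation needs proof.

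Suppose that $f\in[(\tau,Z)]$ satisfies a clause of $\psi\in\Psi$ at $\bar a$. Choose $u\in B\setminus T(\bar a)$, and obtain $f'$ from $f$ by changing the value at $u$ to 0. Then $f'$ extends $\sigma$ and still satisfies $\psi$. Any mark with colour in $Z$ contained in $f'$ is contained in $\tau$ and differs from $B$, so it is contained in $\sigma$. Hence $f'\in[p]$, and $p$ does not refute $\psi$.

(2) A colour in $Z$ is a gap of $q$ iff it is a gap of $p$. Starting from $q$, apply (1) successively to each gap outside $Z$. This removes those gaps and creates no mark with colour in $Z$. The resulting condition therefore extends $p$, although it need not extend $q$. q.e.d.

We now turn to machines. A bit string $b$ is a *transcript of $M$ on $f$* if it is an initial segment of the truthful answers. A condition *forces $b$* for $M$ if it verifies every question of $M$ answered "yes" along $b$ and refutes every question answered "no". In that case $b$ is a transcript on every predicate admitted by the condition.

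Let $\#(b)$ be the number of programs output by $M$ along $b$, not counting consecutive repetitions. Fix $g_{M,b}\in\mathbb R$ which agrees almost everywhere with the function computed by the last of these programs. If there is no such program or no such recursive function, choose $g_{M,b}\in\mathbb R$ arbitrarily. Then:

$(**)$ Let $b$ be a transcript of $M$ on $f\in\mathbb R$, and suppose that no transcript on $f$ has a larger value of $\#$. If $f$ differs from $g_{M,b}$ infinitely often, then $M$ does not $EX^*$-identify $f$.

A predicate $f$ *names $e$ at $m$* if the least $u\ge m$ with $f(u)=1$ exists and has the form $\langle e,v\rangle$. It *describes itself at $m$* if, in addition, $\varphi_e=f$. Given $p=(\sigma,Z)$ and $e$, we can compute, by appending a free bit, an extension $p^e=(\tau,Z)$ such that every member of $[p^e]$ names $e$ at $|\sigma|$.

Our first class is modelled on Wiehagen's class [15], as used in [9, Theorem 2]. If $f$ contains only finitely many marks of colour 1, let $m(f)$ be the least $m$ such that all of them lie in $[0,m)$. Put
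$$U_c=\{f\in\mathbb R_{\{0,1\}}\mid f\text{ contains at most }c\text{ marks of colour 1 and describes itself at }m(f)\}.$$

**Theorem 6** *For every $d\in\mathbb N$ we have $U_{d+1}\notin Q_1^sEX^*_d[L]$.*

**Proof.** Suppose that $M$ identifies $U_{d+1}$ in this sense. Suppressing excess programs, we may assume $\#(b)\le d+1$ for all strings $b$.

For $j=0,\dots,d+2$ we construct a condition $p_j=(\sigma_j,\{1\})$ forcing a string $b_j$ with $\#(b_j)\ge j$. The string $\sigma_j$ will contain exactly $j$ marks of colour 1 and satisfy $m(\sigma_j0^\infty)=|\sigma_j|$. The case $j=d+2$ is the desired contradiction. Start with empty $\sigma_0$ and $b_0$.

*Claim.* If $j\le d+1$, then some extension $(\tau,\{1\})$ of $p_j$ forces a string $b$ with $\#(b)>\#(b_j)$.

Suppose not. Fix a recursive list in which every bit string occurs infinitely often. Given $e$, build a chain starting from $p_j^e$, always with second component $\{1\}$. At stage $i$, let $b$ be the $i$-th string of the list, and do the following.

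(a) Test whether $\#(b)>\#(b_j)$ and the current condition verifies every question answered "yes" along $b$ by a witness with entries $\le i$. If so, pass to an extension verifying some question answered "no" along $b$. Such an extension exists by Lemma 4, because the current condition does not force $b$. It can be found by search.

(b) Append a free bit that disagrees with $g_{M,b_j}$.

The union $f_e$ of this chain is recursive, uniformly in $e$. By the Recursion Theorem, choose $e$ with $\varphi_e=f_e$. Since $f_e\in[p_j^e]$, we have $f_e\in U_{d+1}$, and $b_j$ is a transcript on $f_e$.

No $b$ with $\#(b)>\#(b_j)$ is a transcript on $f_e$. Otherwise the test in (a) would succeed at a sufficiently late occurrence of $b$, and one of its answers "no" would be made false. By (b) and $(**)$, the machine $M$ fails on $f_e$. This proves the claim.

Let $b_{j+1}$ be the string given by the claim. Apply Lemma 5(1) to $(\tau,\{1\})$, with $\gamma=1$ and the questions asked along $b_{j+1}$. The result is the required $p_{j+1}$. q.e.d.

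This argument never had to decide whether a question is refuted. Without a bound on mind changes we need such decisions, and the degree of $\mathrm{Th}_s(L)$ enters. The following lemma is a uniform form, for r.e. oracles, of a known category argument (cf. Rupprecht's theorem in [4, Theorem 4.2]). We identify conditions with their code numbers.

**Lemma 7** *Let $A$ be r.e. and not high, and let $P$ be a decidable set of conditions. Let $E:P\times\mathbb N\to P$ be $A$-recursive, with $E(q,i)$ always extending $q$. From any $q_0\in P$ one can effectively generate a chain of extensions $q_0,q_1,\dots$ in $P$ such that $q_{i+1}=E(q_i,i)$ for infinitely many $i$.*

**Proof.** Let $A_v$ be the part of $A$ enumerated in $v$ steps. Let $G(x)$ be the least $v>x$ such that, for all $q,i\le x$ with $q\in P$, the computation of $E(q,i)$ takes at most $v$ steps, has value at most $v$, and queries no element of $A\setminus A_v$. The function $G$ is nondecreasing and $A$-recursive. By Martin's theorem there is an increasing recursive $H$, with $H(x)>x$ for all $x$, such that $G(x)\le H(x)$ infinitely often.

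Put $y_0=0$ and $y_{j+1}=H(y_j)$. If $y_j\le x<y_{j+1}$ and $G(x)\le H(x)$, then $G(y_j)\le y_{j+2}$. Hence one of the recursive sequences $x_i=y_{2i}$ and $x_i=y_{2i+1}$ satisfies $G(x_i)\le x_{i+1}$ infinitely often. Fix that sequence.

To obtain $q_{i+1}$, simulate $E(q_i,i)$ for $x_{i+1}$ steps with oracle $A_{x_{i+1}}$. Accept the result if it lies in $P$, extends $q_i$, and is at most $x_{i+1}$. If no result is accepted, put $q_{i+1}=q_i$.

We always have $q_i\le\max\{q_0,x_i\}$ and $i\le x_i$. So the simulation is correct, and its result is accepted, whenever $x_i\ge q_0$ and $G(x_i)\le x_{i+1}$. q.e.d.

A colour is *missing* in $f$ if $f$ contains no mark of that colour. Let $D(f)$ be the set of missing colours, and put
$$V_n=\{f\in\mathbb R_{\{0,1\}}\mid \operatorname{card}D(f)\le n\text{ and }f\text{ describes itself at }\max D(f)\}.$$
The next proof adapts the locking argument of Blum/Blum [3] and, in the spirit of Smith [12], spends one missing colour on each team member.

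**Theorem 8** *If $\mathrm{Th}_s(L)$ is not high, then $V_n\notin Q_1^sEX^*[L]_{team}(n)$ for every $n\ge1$.*

**Proof.** Suppose that a team of $n$ machines identifies $V_n$ in this sense. Say that $p$ *locks $M$ at $b$* if $p$ forces $b$ and no extension of $p$ forces a string $b'$ with $\#(b')>\#(b)$. Every extension of $p$ then also locks $M$ at $b$.

For $j=0,\dots,n+1$ we construct a condition $p_j=(\sigma_j,Z_j)$ locking at least $j$ members, which is absurd for $j=n+1$. It will have exactly $j$ gaps, and $|\sigma_j|$ will be their maximum. Start with empty $\sigma_0$ and $Z_0$.

Let $j\le n$, and let $P$ be the decidable set of extensions of $p_j$ having the same gaps as $p_j$.

*Claim.* Some condition in $P$ locks a member not locked by $p_j$.

Suppose not. For each member $M$ locked by $p_j$, fix a string $b_M$ at which it is locked. Fix also a recursive list of all questions. For every $q\in P$ and every $i$ there is an extension $q'=(\tau,Z)\in P$ of $q$ such that:

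(a) $q'$ verifies or refutes each of the first $i$ questions;

(b) $\tau$ contains a mark of every colour $\le i$ that is not a gap of $p_j$;

(c) $|\tau|\ge i$, and for each locked member $M$, the string $\tau$ disagrees with $g_{M,b_M}$ at some argument $\ge i$;

(d) for each other member, $q'$ forces a string $b$ with $\#(b)\ge i$.

These requirements persist under extension, so they can be met one at a time. For (a) use Lemma 4. For (b) use Lemma 5(1). A colour that still has to be supplied is not a gap, so it lies outside the current second component, and the lemma yields an extension. For (c) append free bits.

For (d), note that every condition forces the empty string. If the current condition forces $b$, then it does not lock the member at $b$, by our supposition. So some extension forces a string with larger $\#$. By Lemma 5(2), such an extension exists in $P$. Repeat this $i$ times.

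By Lemma 4, requirements (a)–(d) are r.e. in $A=\mathrm{Th}_s(L)$. Searching for $q'$ therefore defines an $A$-recursive function $E(q,i)$. Apply Lemma 7 with $q_0=p_j^e$. The resulting chain meets (a)–(d) for infinitely many $i$. Its union $f_e$ is total and recursive, uniformly in $e$. Choose $e$ with $\varphi_e=f_e$.

By (b), and since $f_e\in[p_j]$, the missing colours of $f_e$ are exactly the gaps of $p_j$. As $f_e$ names $e$ at $|\sigma_j|$, we have $f_e\in V_n$.

By (d), every unlocked member changes its mind infinitely often on $f_e$. For a locked member $M$, the string $b_M$ is a transcript on $f_e$. By (a), every transcript on $f_e$ is forced by some extension of $p_j$, so none has larger $\#$. By (c) and $(**)$, this member fails too. Thus the whole team fails on $f_e$, which proves the claim.

Let $(\tau,Z)$ be given by the claim. Choose $m$ greater than $|\tau|$, than $\max Z$, and than the colours of all marks contained in $\tau$. Then $p_{j+1}=(\tau0^{m-|\tau|},Z\cup\{m\})$ has the required properties. q.e.d.

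We can now prove the classification.

**Proof of Theorem 1.** We first prove the inclusions. The case $s\ge r$ is trivial, and the case $s\ge\dim L$ follows from Lemma 2. If $s\ge\operatorname{hi}L$, then pure questions provide a high oracle, so $\mathbb R\in Q_1^sEX[L]$.

The case $c<n$ of (2) is stated in [9, Theorems 13 and 14], and we recall the argument. At stage $i$, simulate the given QIM for $i$ rounds. Answer "yes" iff the question is satisfied by a tuple with entries $\le i$, which needs only values of the function. Every finite part of the true run is reproduced at almost all stages. For $1\le j\le c+1$, let member $j$ output the $j$-th program of the simulated run, if there is one, ignoring consecutive repetitions. One of these members converges to the final program.

For the non-inclusions there are three cases.

*Case 1: $c>d$ in (1).* Use progression marks. On an initial segment $\sigma$, a passive machine outputs the program named at $m(\sigma0^\infty)$, if it is already visible. On a member of $U_{d+1}$, this position changes at most $d+1$ times. Hence $U_{d+1}\in Q_1^0EX_{d+1}[L]$, and Theorem 6 applies.

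*Case 2: $s<\min\{r,\dim L\}$ in (1).* Use the sum marks for $(L,s)$. Let $\psi_{\gamma,m}$ be the question
$$\exists x_0\dots\exists x_s\Big[\bigwedge_{i<j}x_i\ne x_j\wedge\bigwedge_i\mathfrak F(x_i)=1\wedge\mathfrak F\big(\gamma+\textstyle\sum_i x_i\big)=1\wedge\displaystyle\bigwedge_{u<m}\gamma+\textstyle\sum_i x_i\ne u\Big].$$
A QIM asks $\psi_{1,0},\psi_{1,1},\dots$ until the first answer "no", which occurs at $m=m(f)$. It then reads and outputs the program named at $m$. Thus $U_{d+1}\in Q_1^{s+1}EX_0[+]$, and Theorem 6 applies.

*Case 3: $c\ge n$ and $s<\min\{r,\dim L,\operatorname{hi}L\}$ in (2).* Use sum marks again. A QIM first outputs the program named at 0. It then asks $\psi_{\gamma,0}$ for $\gamma=1,2,\dots$, and after each answer "no" it outputs the program named at $\gamma$. These programs exist, since members of $V_n$ contain infinitely many ones. Thus $V_n\in Q_1^{s+1}EX_n[+]$, and Theorem 8 applies. q.e.d.

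Progression marks are available in every recursive language. So Theorem 8 and the theorem of Adleman/Blum also tell us exactly when everything can be learned.

**Corollary 9** *For every recursive language $L$ and every $s\in\mathbb N\cup\{\infty\}$, the following are equivalent:*

(1) $\mathrm{Th}_s(L)$ *is high;*

(2) $\mathbb R\in Q_1^sEX[L]$;

(3) $\mathbb R_{\{0,1\}}\in Q_1^sEX^*[L]_{team}(n)$ *for some $n$.*

According to [9, Theorem 14], a team of $c+1$ machines can save one block of quantifiers over a machine making $c$ mind changes. It is asked there for which languages $c$ machines are insufficient. We obtain the answer at the first two levels.

**Corollary 10** *Let $L$ be a recursive language containing $+$, and let $1\le c<\infty$. Then $Q_1^1EX_c[L]\not\subseteq Q_1^0EX[L]_{team}(c)$. Moreover,*
$$Q_2EX_c[L]\subseteq Q_1EX[L]_{team}(c)\quad\text{iff}\quad\mathrm{Th}_\infty(L)\text{ is high.}$$

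**Proof.** The first assertion is a case of Theorem 1(2). If $\mathrm{Th}_\infty(L)$ is high, apply Corollary 9. Otherwise apply Theorem 8 with $s=\infty$ and progression marks. The class $V_c$ lies in $Q_2EX_c[+]$ as in Case 3 above, since the presence of colour $\gamma$ is expressed by
$$\exists x\forall u\forall v\,[x\ne0\wedge(u+v=x\rightarrow\mathfrak F(x+\gamma u)=1)].$$
q.e.d.

It remains to evaluate the two numbers for particular languages. We put $x\bmod0=x$.

**Theorem 11**

(1) *If the function symbols of $L$, apart from $\mathfrak F$, are among $+$, $\times$ and $2^x$, then $\dim L=\infty$.*

(2) $\dim[+,\bmod]=2$ *and* $\operatorname{hi}[+,\bmod]=\infty$.

(3) *For every $\delta\ge1$, some recursive language containing $+$ has dimension $\delta$.*

(4) *For every $h\ge1$, some recursive language containing $+$ has infinite dimension and high level $h$.*

**Proof.** (1) First let all variables range over positive integers. Every pure term $t$ then has a set $W(t)$ of variables such that $t$ depends only on these and is at least as large as each of them. This follows by induction. For a product, take $W=\emptyset$ if a factor is identically zero. Otherwise both factors are always positive, and we take the union of their sets. The other cases are immediate.

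Let $T$ be a finite set of pure terms in $s$ variables. Fix $s+1$ terms from $T$, and fix which variables are zero. By the above, these terms take at most $N^s$ tuples of values in $[0,N]^{s+1}$. So $T$ covers only $O(N^s)$ of the $\binom{N+1}{s+1}$ subsets of $[0,N]$ of size $s+1$.

For (2) and (3), call a term *piecewise affine* if there is a finite set of affine functions such that, at each argument, the term agrees with one of them. If all pure terms in $s$ variables are piecewise affine, then $\dim L>s$. Indeed, an $(s+1)$-tuple of such terms has its range in finitely many hyperplanes. Tuples with a repeated entry also lie in finitely many hyperplanes, and finitely many hyperplanes cannot exhaust $\mathbb N^{s+1}$. The same applies to fewer variables.

(2) By the Chinese Remainder Theorem, Gödel's terms $z_1\bmod(1+iz_2)$, for $i=1,2,3$, cover every set of three numbers.

Terms in one variable are piecewise affine, by induction. The only case to consider is $(az+b)\bmod(a'z+b')$. If $a'=0$, this is bounded or equal to $az+b$. If $a'\ne0$, the integer quotient takes only finitely many values. Hence the dimension is 2.

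The graph of $\bmod$ is existentially definable from addition and divisibility. The existential theory of the natural numbers with addition and divisibility is decidable [2, 10]. Hence the high level is infinite.

(3) Add to $[+]$ function symbols $\pi_0,\dots,\pi_\delta$ of arity $\delta$. Together they map $(v,v^2,\dots,v^\delta)$ to the $v$-th tuple of a recursive enumeration of $\mathbb N^{\delta+1}$, and all other arguments to zero. Clearly the dimension is at most $\delta$.

A $\delta$-tuple of piecewise affine terms in $\delta-1$ variables ranges within finitely many hyperplanes. Each hyperplane contains at most $\delta$ points $(v,\dots,v^\delta)$. Applying $\pi_i$ to such a tuple therefore gives a term with finite range. By induction, all pure terms in $\delta-1$ variables are piecewise affine.

(4) Add to $[+]$ the relation $R(x_1,\dots,x_h,e)$ which holds iff $\bar x=(v,\dots,v^h)$ for some $v=\langle e,i\rangle$ such that $\varphi_e(e)$ halts within $i$ steps. The dimension is infinite by (1), and $\mathrm{Th}_h$ computes the halting problem.

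With $h-1$ variables, the first $h$ arguments of any occurrence of $R$ in a pure formula range within a computable hyperplane. This leaves at most $h$ computable possibilities for $v$. The occurrence can therefore be replaced by a Boolean combination of linear equations, so $\mathrm{Th}_{h-1}$ is decidable. q.e.d.

In particular, we obtain the answer to the problem following Theorem 6 of [9].

**Corollary 12** *For all $s,c\in\mathbb N$ we have*
$$Q_1^{s+1}EX_0[+]\setminus Q_1^sEX_c^*[+,\times]\ne\emptyset.$$
*This remains true if $2^x$ and any recursive relations are added on the right. In contrast,*
$$Q_1^sEX[+,\times]\subset Q_1^{s+1}EX[+,\times]\quad\text{iff}\quad s<\operatorname{hi}[+,\times],$$
*and $2\le\operatorname{hi}[+,\times]\le9$.*

**Proof.** Combine Theorem 11(1) with Theorem 1 and Case 2 of its proof. The set $\mathrm{Th}_1[+,\times]$ is decidable, since the integer roots of a nonzero polynomial in one variable can be computed. The set $\mathrm{Th}_9[+,\times]$ is complete by Matiyasevich's theorem that every r.e. set is Diophantine in nine unknowns over $\mathbb N$ (see [8]). q.e.d.

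## 4. Conclusions

In a recursive language containing plus, one more existential quantifier can be useless for exactly two reasons. Either the terms already address arbitrarily many arguments of the unknown function, or mind changes are unrestricted and all recursive functions are already learnable. In every other case, the additional quantifier makes a new class of predicates learnable, and the questions that learn it need only plus.

The exact value of $\operatorname{hi}[+,\times]$ is a problem about Diophantine equations and inequations, which we have not solved. Any representation of the halting problem with fewer unknowns lowers the bound nine (cf. [14] for recent work). We also leave open whether Theorem 1 holds without plus, and what replaces the two numbers when several blocks of quantifiers are allowed.

## Summary

Let $L$ be recursive and contain $+$. Put $\delta=\dim L$ and $\mu=\min\{\dim L,\operatorname{hi}L\}$. If the relevant number is infinite, all inclusions in its row are proper.

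Bounded mind changes:
$$Q_1^0EX_c[L]\subset\dots\subset Q_1^\delta EX_c[L]=Q_1^{\delta+1}EX_c[L]=\dots=Q_1EX_c[L]$$

Unrestricted mind changes:
$$Q_1^0EX[L]\subset\dots\subset Q_1^\mu EX[L]=Q_1^{\mu+1}EX[L]=\dots=Q_1EX[L]$$

| $L$ | $\delta$ | $\mu$ |
|---|---|---|
| $[+]$ and $[+,<]$ | $\infty$ | $\infty$ |
| $[+,\bmod]$ | 2 | 2 |
| $[+,\times]$ | $\infty$ | between 2 and 9 |

## References

[1] Adleman, L.M., and M. Blum, Inductive inference and unsolvability. *Journal of Symbolic Logic 56 (1991), 891–900.*

[2] Bel'tyukov, A.P., Decidability of the universal theory of natural numbers with addition and divisibility. *Zapiski Nauchnykh Seminarov LOMI 60 (1976), 15–28* (in Russian).

[3] Blum, L., and M. Blum, Toward a mathematical theory of inductive inference. *Information and Control 28 (1975), 125–155.*

[4] Brendle, J., A. Brooke-Taylor, K.M. Ng, and A. Nies, An analogy between cardinal characteristics and highness properties of oracles. *arXiv:1404.2839.*

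[5] Gasarch, W.I., E.B. Kinber, M.G. Pleszkoch, C.H. Smith, and T. Zeugmann, Learning via queries with teams and anomalies. *Fundamenta Informaticae 23 (1995), 67–89.*

[6] Gasarch, W.I., M.G. Pleszkoch, and R. Solovay, Learning via queries in $[+,<]$. *Journal of Symbolic Logic 57 (1992), 53–81.*

[7] Gasarch, W.I., and C.H. Smith, Learning via queries. *Journal of the ACM 39 (1992), 649–674.*

[8] Jones, J.P., Universal Diophantine equation. *Journal of Symbolic Logic 47 (1982), 549–571.*

[9] Kinber, E.B., and T. Zeugmann, Refined query inference. *In Analogical and Inductive Inference, Lecture Notes in Computer Science 397, Springer, 1989.*

[10] Lipshitz, L., The Diophantine problem for addition and divisibility. *Transactions of the AMS 235 (1978), 271–283.*

[11] Martin, D.A., Classes of recursively enumerable sets and degrees of unsolvability. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik 12 (1966), 295–310.*

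[12] Smith, C.H., The power of pluralism for automatic program synthesis. *Journal of the ACM 29 (1982), 1144–1165.*

[13] Stephan, F., Learning via queries and oracles. *Annals of Pure and Applied Logic 94 (1998), 273–296.*

[14] Sun, Z.-W., On Hilbert's tenth problem over the integers with few unknowns. *arXiv:2609.01594.*

[15] Wiehagen, R., Limes-Erkennung rekursiver Funktionen durch spezielle Strategien. *Elektronische Informationsverarbeitung und Kybernetik 12 (1976), 93–99.*
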